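# Asymptotically Lossless Simulation of the Censoring Times and Minimax Adaptation in the Bivariate Censoring Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ independently right censored $d$-variate lifetimes, reduced to a rectangle at whose upper corner the survival functions of lifetime and censoring time are at least a known $\delta>0$. No smoothness is assumed. We construct a randomization which uses neither the lifetime distribution $F$ nor the censoring distribution $G$, and which turns the data into $n-o(n)$ i.i.d. observations whose censoring times are discrete, observed, and drawn from a known approximation of $G$. The total variation error is at most $\exp(-n^\gamma)$ for some $\gamma>0$, uniformly in $F$ and $G$.

For $d\le2$ this yields adaptation to $G$ in every decision problem about $F$ with bounded loss, subject to a measurability condition. One rule matches, for all $G$ at once and up to an error of the same form, the minimax risk of a statistician who knows $G$, sees the censoring times and has $n-o(n)$ observations. For $d\ge3$ this uniform statement is false, but adaptation still holds at each $G$ having a copula which charges no antichain.

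## 1 Introduction.

Vectors have $d$ components, and $d=2$ is the case of main interest. Minima, indicators and inequalities between vectors are taken one component at a time. We put $\mathbf 1=(1,\dots,1)$ and $\boldsymbol\infty=(\infty,\dots,\infty)$. A *randomization* is a Markov kernel, and the *distance* between two laws is their total variation distance.

Let a lifetime vector $T\sim F$ and a censoring vector $C\sim G$ be independent. The data are $n$ independent copies of
$$Y=\Phi(T,C)\equiv\big(T\wedge C,\;I(T\le C)\big).$$
As in van der Laan (1996), the data are reduced to a rectangle, which we scale to $[0,1]^d$. Thus $C\in[0,1]^d$ and $T_j\in(0,1]\cup\{\infty\}$, where $\infty$ stands for survival beyond the edge. Write $S(c)=P(T>c)$. Our standing assumption is that, for a known $\delta>0$,
$$F\in\mathcal F_\delta\equiv\{F:F\{\boldsymbol\infty\}\ge\delta\},\qquad G\in\mathcal G_\delta\equiv\{G:G\{\mathbf 1\}\ge\delta\}.\tag{1}$$
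Atoms, ties and singular parts are allowed. The law of $Y$ is denoted by $P_{F,G}$, and that of $(C,Y)$ by $Q_{F,G}$.

Van der Laan (1996) repaired the inconsistent bivariate NPMLE by reducing the data to a grid. To keep the likelihood factorized, he rounded the censoring times down to grid points. This can be done if the $C_i$ are observed, or if $G$ is known so that they can be simulated. In the usual situation neither holds. For that case he proposed to simulate from an estimate of $G$, and conjectured that nothing is lost. The orthogonality of the scores for $F$ and $G$ supports this.

Orthogonality is a local statement about $\sqrt n$-estimable parameters. We ask the global question behind it: *can knowing $G$ and seeing the censoring times help in any statistical problem about $F$?* Factorization of the likelihood does not decide this, as the example of Robins and Ritov (1997) shows for another missing data model. Under (1) we prove the following.

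*Simulation.* In every dimension, one randomization of $Y_1,\dots,Y_n$ announces a discrete distribution $\hat G$ and returns $n-o(n)$ observations which, up to a distance $\exp(-n^\gamma)$, are i.i.d. from $Q_{F,\hat G}$ (theorem 5.1). So any guarantee proved for known, discrete and observed censoring carries over, whether it concerns bias, risk, level or coverage.

*Adaptation.* For $d\le2$ the output is in turn as informative as $n-o(n)$ observations from $Q_{F,G}$. Hence, in every decision problem about $F$ with bounded loss for which nearly minimax rules can be chosen measurably, knowledge of $G$ and of the $C_i$ is worth at most $o(n)$ observations. This is uniform over $G$ and over the problems (theorem 5.2).

*The role of the dimension.* For $d\ge3$ adaptation holds at each $G$ having a copula which charges no antichain. This covers censoring vectors with a density, and a common censoring time. The uniform statement fails: there are problems in which a statistician who knows $G$ succeeds with a small fraction of the sample, while one who does not cannot succeed with all of it (theorem 5.3).

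As a by-product we obtain, in every dimension and with $G$ unknown, efficient and almost exactly unbiased estimators of bounded linear functionals (corollary 5.1).

There are two obstacles to the simulation. Firstly, grouping the censored components destroys the factorization. We restore it exactly by adding a vanishing fraction of artificial observations. Secondly, simulating $n$ censoring times seems to call for about $n$ fresh draws from $G$, and we can afford only $o(n)$. An estimate of $G$ is no substitute, since an error of order $n^{-1/2}$ per observation need not vanish in the law of the whole sample. Our solution is to *recycle* the simulated censoring times: after a relabelling they are independent of the output, and can serve as fresh draws for the next block of observations.

The construction is asymptotic. Its exponents are small and have not been optimized, and we do not propose it for practical sample sizes. It also differs from van der Laan's plug-in simulation, so his conjecture about that particular estimator is not decided here.

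Section 2 describes the simulation in an ideal form and section 3 outlines its implementation, which is carried out in section 4. The results are collected in section 5. Section 6 contains the remaining proofs, and section 7 discusses earlier work.

## 2 Simulating the censoring times.

A *grid* $\pi$ consists of a finite subset of $[0,1]$, containing $0$ and $1$, for each coordinate. The open intervals between consecutive points are *gaps*. The one dimensional *cells* are the grid points and the gaps, in their natural order, and a cell in $[0,1]^d$ is a product of these. We write $[x]$ for the cell containing $x$, and $\lfloor x\rfloor$ or $\lfloor a\rfloor$ for the lower corner of the cell $[x]$ or $a$. The law of $\lfloor C\rfloor$ is $G_\pi$.

A *slab* is a set $\{x:x_j\in I\}$, where $I$ is a gap of coordinate $j$. The grid is *$h$-fine* for a distribution if every slab has mass at most $h$. Throughout,
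$$\gamma=\frac1{400d},\qquad \eta=n^{-\gamma},\qquad m=\lfloor(1-\eta)n\rfloor .$$

**Definition 2.1** *A pair $(\pi,\hat G)$ approximates $G$ if $\pi$ has at most $\sqrt n$ cells, $\pi$ is $\eta$-fine for $G$, and $\hat G$ is a distribution on the grid points with $\hat G\ge(1-\eta)G_\pi$ as measures.*

Our target is a sample of size $m$ from $Q_{F,\hat G}$ for such a pair. Several of our procedures may return nothing. We then call the sub-probability distribution of the result its *sub-law*.

### 2.1 Restoring the factorization.

Suppose a censored component is reported only through its cell. If the hidden $t_j$ lies in the reported gap, then only the part of the gap to the left of $t_j$ can have produced the report. So the probability of the report depends on $t_j$. We shall add reports which account for the rest of the gap.

A *type* is a pair $\sigma=(J,b)$, where $J\subset\{1,\dots,d\}$ and $b$ is a cell. Define
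$$\begin{aligned}
A_\sigma&=\{t: t_j>\lfloor b_j\rfloor\text{ for }j\in J,\ \ t_j\in b_j\text{ for }j\notin J\},\\
B_\sigma(t)&=\{x: x_j\in b_j\text{ for }j\in J,\ \ x_j\ge t_j\text{ for }j\notin J\},\\
B_\sigma&=\{x: x_j\in b_j\text{ for }j\in J,\ \ [x_j]\ge b_j\text{ for }j\notin J\}.
\end{aligned}$$
The set $B_\sigma$ is a union of cells, and it contains $B_\sigma(t)$ for $t\in A_\sigma$.

A *record* is a pair $(\sigma,t)$ with $t\in A_\sigma$. Our procedures read only $\sigma$ and the $t_j$ with $j\notin J$. The other components are carried along for the analysis. A cell $a\subset B_\sigma$ is *clear* for the record if $\lfloor a_j\rfloor\ge t_j$ for all $j\notin J$. A clear cell lies in $B_\sigma(t)$.

For a lifetime $t$ and a censoring vector $x$, let
$$E(t,x)=\{j:\lfloor x_j\rfloor<t_j\le x_j\}.$$
For $j\in E(t,x)$ the numbers $t_j$ and $x_j$ lie in the same gap. For $E\subset E(t,x)$ let $r_E(t,x)$ be the record $((J,b),t)$ with
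$$J=\{j:x_j<t_j\}\cup E,\qquad b_j=[x_j]\ \ (j\in J),\qquad b_j=[t_j]\ \ (j\notin J).$$
Thus $r_\emptyset(T,C)$ is the grouped observation, and the other $r_E$ are artificial. Let $\Lambda_E$ be the image under $r_E$ of the restriction of $F\times G$ to $\{E\subset E(t,x)\}$.

**Lemma 2.1** (Factorization). *The measure $\Lambda=\sum_E\Lambda_E$ is given by*
$$\Lambda(\sigma,dt)=I_{A_\sigma}(t)\,G(B_\sigma(t))\,F(dt).\tag{2}$$
*If $\pi$ is $h$-fine for $F$, then for every cell $a$*
$$\sum_{\sigma:\,a\subset B_\sigma}F(A_\sigma)\le1+2^ddh,\qquad \sum_{\sigma:\,a\subset B_\sigma}F\{t\in A_\sigma: a\text{ is not clear}\}\le2^ddh.\tag{3}$$

**Proof.** Fix $(t,x)$. A type with $t\in A_\sigma$ and $x\in B_\sigma(t)$ is determined by its set $J$. The choice $j\in J$ is allowed exactly when $\lfloor x_j\rfloor<t_j$, and the choice $j\notin J$ exactly when $t_j\le x_j$. So these records are the $r_E(t,x)$, $E\subset E(t,x)$, each occurring once. Integration over $x$ gives (2).

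Now fix $(t,a)$ and count the types with $t\in A_\sigma$ and $a\subset B_\sigma$. For coordinate $j$ both choices are allowed if $a_j$ is a gap containing $t_j$, and exactly one is allowed otherwise. If $a$ is not clear, then $a_j\ge[t_j]$ and $\lfloor a_j\rfloor<t_j$ for some $j$, so that again $a_j$ is a gap containing $t_j$. The set of $t$ for which this happens in some coordinate has $F$-mass at most $dh$. This proves (3). $\square$

### 2.2 The ideal simulation.

Given a record $(\sigma,t)$, draw $X\sim G(\cdot\mid B_\sigma(t))$. If $[X]$ is clear, attach the *label* $a=[X]$ to the record. Otherwise return nothing.

**Lemma 2.2** *Let $g(a)=G(a)$ be the cell probabilities, and let $p$ be a constant. If the record has sub-law $p\Lambda$, then $(a,t)$ has sub-law $p\,(g\times F)$. Moreover $\Phi(t,\lfloor a\rfloor)$ can be computed from the label and the visible part of the record.*

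**Proof.** For given $(a,t)$ there is exactly one type for which $t\in A_\sigma$, $a\subset B_\sigma$ and $a$ is clear, namely the one with $J=\{j:\lfloor a_j\rfloor<t_j\}$. For this type the label $a$ has probability $g(a)/G(B_\sigma(t))$, and the denominator cancels against (2). The components left uncensored by $\lfloor a\rfloor$ are those outside $J$, and they are visible. $\square$

## 3 Outline of the proof.

Put
$$L=\lfloor n^{1/(200d)}\rfloor,\qquad h=L^{-9},\qquad N=\lfloor nh\rfloor .$$
Unless stated otherwise, implied constants and the meaning of "$n$ large" depend only on $d$ and $\delta$. A probability or distance is *negligible* if it is $O(e^{-c_0L})$ for some $c_0>0$. A sum of polynomially many negligible terms is negligible. Randomizations do not increase distances, so after each step we may replace its result by the ideal result which it approximates. A procedure which exhausts its supplies, or meets an invalid probability, stops and returns a fixed value.

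We have to verify four conditions.

**Reserve condition.** At the cost of $n/L$ observations we can obtain a *reserve* of $n/L^7$ independent draws from $F$, and as many from $G$. This step is wasteful, but the rest of the simulation needs only $O(nhL)=O(n/L^8)$ draws.

**Factorization condition.** Records with sub-law $p\Lambda$, where $p=1-O(h)$, can be produced at the cost of one observation and, on average, $O(hL)$ reserve draws each.

**Recycling condition.** The ideal simulation for a block of $N$ records can be carried out with $(1+O(h))N$ independent labels and $O(hN)$ reserve draws. It gives back $(1-O(h))N$ labels which are independent of its output.

These three conditions yield the simulation theorem. For adaptation we also need:

**Approximation condition.** If $(\pi,\hat G)$ approximates $G$, then a sample from $Q_{F,\hat G}$ can be turned into an almost equally large sample from $Q_{F,G}$. This randomization only serves to compare minimax risks. It may therefore use $G$, but not $F$. The dimension matters only here.

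## 4 Verification of the conditions.

### 4.1 Reserve condition and choice of the grid.

**Lemma 4.1** *There are randomizations, depending only on $n,d,\delta$, which read $O(L^5)$ observations and return a variable whose law is at negligible distance from $F$, respectively from $G$.*

**Proof.** See section 6.1.

We spend $\lfloor n/L\rfloor$ observations on the reserve, and from now on regard its draws as exact.

Take $L^{10}$ draws from each of $F$ and $G$. Let the grid points of coordinate $j$ be $0$, $1$ and the finite $j$-th components of these draws. The number of cells satisfies $K\le7^dL^{10d}\le\sqrt n$. Represent a marginal sample as the quantile transform of uniform variables. A gap of mass larger than $h$ forces one of the intervals $((i-1)h/2,ih/2)$ to contain none of them. This has probability at most $(2/h)e^{-L/2}$. So, outside a negligible event, $\pi$ is $h$-fine for $F$ and for $G$. We condition on such a grid.

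To avoid cells of very small mass, let $U$ be uniform on the centres of the $K$ cells and put
$$\tilde G=(1-h)G+hU,\qquad g(a)=\tilde G(a),\qquad\beta=h/K.$$
Then $g(a)\ge\beta$, and slabs have $\tilde G$-mass at most $2h$. A draw from $\tilde G$ costs at most one reserve draw. An observation from $P_{F,\tilde G}$ is obtained by replacing a real one, with probability $h$, by $\Phi(T,X)$, where $T$ comes from the reserve and $X\sim U$. In sections 4.2 and 4.3 we apply section 2 with $\tilde G$ in place of $G$.

For large $n$ we have $nh^2\beta^6\ge L^3$. Hoeffding's inequality therefore gives:

**(H)** *For fixed $c_1>0$, a sum of at most $n$ independent variables with values in $[0,L/\beta]$ differs from its mean by more than $c_1N\beta^2$ with negligible probability.*

Let $\hat g$ be the cell frequencies of $N$ draws from $\tilde G$. Let $w_\sigma$ be $2\beta$ plus the frequency of $A_\sigma$ among $N$ draws from $F$. By (H), outside a negligible event,
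$$|\hat g(a)-g(a)|\le hg(a),\qquad F(A_\sigma)+\beta\le w_\sigma\le F(A_\sigma)+3\beta\tag{4}$$
for all $a$ and $\sigma$. We also condition on estimates satisfying (4). There are $2^dK$ types, so (3) gives
$$\sum_{\sigma:\,a\subset B_\sigma}w_\sigma\le W\equiv1+2^d(d+3)h.\tag{5}$$
Let $\hat G$ be the image of $\hat g$ under $a\mapsto\lfloor a\rfloor$. Then $\hat G\ge(1-h)^2G_\pi$, and hence $(\pi,\hat G)$ approximates $G$.

### 4.2 Factorization condition.

Put $\alpha=16h$ and $p=1/(1+(2^d-1)\alpha)$.

**Lemma 4.2** *From $n_1\le n$ observations and $O(nhL)$ reserve draws one can produce, with negligible error, $n_1$ independent trials, each of which returns a record with sub-law $p\Lambda$.*

**Proof.** With probability $p$, a trial returns $r_\emptyset$ of a new observation from $P_{F,\tilde G}$. For each nonempty $E$, with probability $p\alpha$, it proceeds as follows.

Let $j=\min E$ and draw $T\sim F$. Return nothing unless $T_j$ lies in a gap $I$. Take a Poisson process with intensity $(L/\alpha)\tilde G$, restricted to the slab $\{x_j\in I\}$. If it has at most $L$ points, select one of them, giving each probability $1/L$, and select none with the remaining probability. If a point $X$ is selected and $E\subset E(T,X)$, return $r_E(T,X)$.

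The number $M$ of points is Poisson with mean at most $L/8$. The selected point has sub-law $\alpha^{-1}P(M\le L-1)\tilde G$ on the slab, and $P(M\ge L)$ is negligible. Since $E\subset E(T,X)$ forces $X$ into this slab, the branch has sub-law $\Lambda_E/\alpha$ up to a negligible error. By lemma 2.1 the trial has sub-law $p\Lambda$.

It remains to supply the Poisson processes. For each $j$, generate a sequence of independent Poisson processes on $[0,1]^d$ with intensity $(L/\alpha)\tilde G$. Answer the $i$-th request for a slab of coordinate $j$ by the restriction of the $i$-th process. Restrictions to disjoint slabs are independent and none is used twice, so the trials are independent.

A trial requests a given slab with probability $O(\alpha h)$. By (H), outside a negligible event, $O(nh^2)$ processes suffice for all slabs together. They contain $O(nh^2L/\alpha)=O(nhL)$ points, again outside a negligible event. The number of draws from $F$ is $O(nh)$. $\square$

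### 4.3 Recycling condition.

Put $N_0=\lceil WN\rceil$, $N_1=\lfloor(p-h)N\rfloor$ and $N_2=\lfloor(1-2h)N_1\rfloor$. All three equal $(1+O(h))N$.

**Lemma 4.3** *Suppose we have $N$ trials as in lemma 4.2, $N_0$ labels with law $g$, and $O(hN)$ reserve draws, all independent. Then we can produce $N_1$ labels and $N_2$ observations whose joint law is at negligible distance from*
$$g^{N_1}\times Q_{F,\hat G}^{N_2}.$$

**Proof.** *Stacks.* Send each of the given labels to at most one stack, the label $a$ going to stack $\sigma$ with probability $I(a\subset B_\sigma)w_\sigma/W$. This is possible by (5). Next take $\lceil(2^dd+1)hN\rceil$ draws from $\tilde G$, and sort them into stacks indexed by their cells.

Given the lengths of the stacks, all entries are independent. Those of stack $\sigma$ have law $g(\cdot\mid B_\sigma)$, and those of stack $a$ have law $\tilde G(\cdot\mid a)$. For the analysis, extend each stack to an infinite i.i.d. sequence.

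*Simulation.* For a record $(\sigma,t)$, repeat the following round. Take the next cell $a$ from stack $\sigma$. If $a$ is clear, stop with label $a$. If not, take the next point $X$ from stack $a$, and stop without a label if $X\in B_\sigma(t)$.

This is rejection sampling from $\tilde G(\cdot\mid B_\sigma(t))$, in which the position within a cell is drawn only when it matters. With the extended stacks it is therefore the ideal simulation, performed independently for the $N$ trials.

*The stacks do not run out.* The number of rounds is geometric with mean $\tilde G(B_\sigma)/\tilde G(B_\sigma(t))$. Since $B_\sigma(t)$ contains a cell, this mean is at most $1/\beta$, and more than $L/\beta$ rounds occur with negligible probability. By (2), the expected use of stack $\sigma$ per trial is
$$p\int_{A_\sigma}\tilde G(B_\sigma(t))\frac{\tilde G(B_\sigma)}{\tilde G(B_\sigma(t))}F(dt)\le F(A_\sigma)\tilde G(B_\sigma).$$
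By (4), its expected length is at least
$$Nw_\sigma\tilde G(B_\sigma)\ge NF(A_\sigma)\tilde G(B_\sigma)+N\beta^2 .$$
Given the record, a cell $a\subset B_\sigma$ is drawn $g(a)/\tilde G(B_\sigma(t))$ times on average. By (2) and (3), the expected use of stack $a$ per trial is thus at most $2^ddh\,g(a)$. Its expected length is at least $N2^ddh\,g(a)+N\beta^2$.

Apply (H) to the lengths, and to the uses truncated at $L/\beta$. It follows that the extensions are reached with negligible probability. By lemma 2.2 and (H), we obtain with negligible error $N_1$ independent pairs $(a_i,T_i)\sim g\times F$, for which we know $a_i$ and $\Phi(T_i,\lfloor a_i\rfloor)$.

*Relabelling.* Draw new independent labels $a'_1,\dots,a'_{N_2}\sim\hat g$. Match each $a'_k$ with the first unused index $i(k)$ for which $a_{i(k)}=a'_k$. For every cell $a$, the expected surplus of old labels over new ones is
$$N_1g(a)-N_2\hat g(a)\ge N_1hg(a)\ge N_1\beta^2.$$
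So by (H) the matching fails with negligible probability. Put
$$Z_k=\big(\lfloor a'_k\rfloor,\ \Phi(T_{i(k)},\lfloor a'_k\rfloor)\big).$$
The indices $i(k)$ are distinct and depend only on the two sequences of labels. Given both sequences, the $T_{i(k)}$ are therefore i.i.d. from $F$. The two sequences are independent of each other. Hence, up to the probability of failure, $(a_1,\dots,a_{N_1};Z_1,\dots,Z_{N_2})$ has the stated product law. $\square$

### 4.4 Approximation condition.

A set $D\subset[0,1]^d$ is an *upper set* if $x\in D$ and $x\le x'$ imply $x'\in D$. Define
$$\omega_G(s)=\sup\{G(D)-G_\pi(D): D\text{ a closed upper set},\ \pi\text{ is }s\text{-fine for }G\},$$
and put
$$n'=\begin{cases}\lfloor n-n^{1-\gamma/5}\rfloor,&d\le2,\\[2pt] \lfloor n-n^{1-\gamma/5}-2n\,\omega_G(\eta)/\delta\rfloor\vee0,&d\ge3.\end{cases}\tag{6}$$

**Lemma 4.4** *Let $n$ be large, and let $(\pi,\hat G)$ approximate $G\in\mathcal G_\delta$. There is a randomization which, for every $F\in\mathcal F_\delta$, maps $Q_{F,\hat G}^m$ to within distance $\exp(-n^{\gamma/5})$ of $Q_{F,G}^{n'}$.*

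The grid is not assumed to be fine for $F$ here.

**Proof.** All bounds on counts in this proof hold outside an event of probability $O(ne^{-c_0n\eta^2})$, by Hoeffding's inequality or the Chernoff bound for the Poisson distribution.

Retain an observation with censoring vector $c$ with probability $(1-\eta)G_\pi\{c\}/\hat G\{c\}$. This leaves at least $(1-3\eta)n$ independent observations from $Q_{F,G_\pi}$. One with $c=\mathbf 1$ reveals a draw from $F$. So for $\epsilon\ge\eta$ we can obtain a reserve of $\epsilon n$ draws from $F$ at the cost of $\lceil2\epsilon n/\delta\rceil$ observations.

**The case $d\ne2$.** By Strassen (1965, theorem 11), if two distributions on $[0,1]^d$ satisfy $\mu(D)\le\nu(D)+\epsilon$ for all closed upper sets $D$, then there are $X\sim\mu$ and $X'\sim\nu$ with $P(X\le X')\ge1-\epsilon$. So we can couple $C\sim G$ and $C'\sim G_\pi$ with $P(C\le C')\ge1-\omega_G(\eta)$.

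Given $(C',\Phi(T,C'))$, draw $C$ from its conditional law given $C'$. If $C\le C'$, compute $\Phi(T,C)$. Otherwise replace $T$ by a reserve draw. The result has law $Q_{F,G}$, and a reserve of size $(\omega_G(\eta)+\eta)n$ suffices. This proves the lemma for $d\ge3$. It also proves it for $d=1$, where $\omega_G(\eta)\le\eta$.

**The case $d=2$.** It suffices to produce observations from $P_{F,G}$, because the conditional law of $C$ given $Y$ depends only on $G$. We treat an observation from $P_{F,G_\pi}$ according to its kind.

*Uncensored.* Keep it. Given $T=t$, it has probability $G_\pi(x\ge t)\le G(x\ge t)$.

*Singly censored.* Suppose $T_1=t_1$ is observed and the second component is censored at $c$. The other case is symmetric. Let $\mu=G(x_1\ge t_1,\,x_2\in\cdot)$, let $|\mu|$ be its mass, and let $q$ be its quantile function on $(0,|\mu|)$. Draw $V$ uniformly from $\{v:\lfloor q(v)\rfloor=c\}$. If $V\le2\eta$, return nothing. Otherwise report the second component as censored at $q(V-2\eta)$.

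We have $q(V-2\eta)\le c$, since otherwise a gap would have mass at least $2\eta$. Given $T=t$, the sub-law of $c$ lives on $\{c<t_2\}$ and is bounded by the image of $\mu$ under rounding. The reported value therefore has sub-law at most $I(x<t_2)\mu(dx)$, which is its sub-law under $G$. The mass lost is at most $2\eta$.

*Doubly censored,* at $c$. Draw $X\sim G(\cdot\mid\lfloor x\rfloor=c)$. With probability $S(X)/S(c)$, report an observation doubly censored at $X$. This gives the sub-law $S(x)G(dx)$, which is exactly the doubly censored part of $P_{F,G}$. We show below how to toss this coin without knowing $F$.

Let $\Delta_t$ be the law of $\Phi(t,C)$, $C\sim G$, restricted to outcomes which are not doubly censored, minus the sub-law produced by the first two rules given $T=t$. We have shown that $\Delta_t\ge0$, and $\Delta_t$ does not depend on $F$. Its mass is at most
$$G_\pi(x<t)-G(x<t)+4\eta\le6\eta .$$
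With probability $1/(1+6\eta)$, apply the three rules to a new observation. Otherwise take $T$ from the reserve and sample from the sub-probability $\Delta_T/(6\eta)$. Such a trial has sub-law $P_{F,G}/(1+6\eta)$.

For the coin, put $\lambda=n^{\gamma/4}$ and take a Poisson process with intensity $\lambda F$. Choose uniformly one of its points $t>c$, and declare heads if $t>X$, or if there is no such point. Heads has probability within $e^{-\lambda\delta}$ of $S(X)/S(c)$.

A point with $t>c$ but not $t>X$ lies in one of the at most two slabs containing $X$. We first generate the process on the union of these slabs, by the sharing device of lemma 4.2, deleting from the second slab its intersection with the first. If there are no points, the result is heads. Only otherwise do we generate the rest of the process, from a new Poisson sample.

A trial requests a given slab with probability at most $\eta$, so the shared processes use $O(n\eta\lambda)$ draws. A new sample is needed with probability at most
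$$\lambda\sum_{\text{slabs }D}G(D)F(D)\le2\lambda\eta,$$
so the new samples use $O(n\eta\lambda^2)$ draws. Altogether we lose $O(n^{1-\gamma/2})$ observations, and the error is $O(ne^{-\lambda\delta})$. For large $n$ these are smaller than $n^{1-\gamma/5}$ and $\exp(-n^{\gamma/5})$. $\square$

Let $q_j$ be the marginal quantile functions of $G$. A *copula* of $G$ is the law of a vector $V$ with uniform components such that $(q_j(V_j))_j\sim G$. An *antichain* is a set containing no two points with $v<v'$.

**Lemma 4.5** *If some copula of $G$ gives mass zero to every closed antichain, then $\omega_G(s)\to0$ as $s\to0$. This holds if the censoring vector, before its reduction to the rectangle, has a Lebesgue density, or has independent components, or has components which are nondecreasing functions of one variable.*

**Proof.** See section 6.2.

## 5 Results.

Recall that $\gamma=1/(400d)$, $\eta=n^{-\gamma}$ and $m=\lfloor(1-\eta)n\rfloor$.

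**Theorem 5.1** (Simulation). *Let $d\ge1$, $\delta>0$ and $n\ge n_0(d,\delta)$. There is a randomization*
$$(Y_1,\dots,Y_n)\mapsto(\pi,\hat G,Z_1,\dots,Z_m),$$
*depending only on $n,d,\delta$, such that for all $F\in\mathcal F_\delta$ and $G\in\mathcal G_\delta$:*

1. *The law of the output is within distance $\exp(-n^\gamma)$ of the law under which $(\pi,\hat G)$ has the same distribution and, given $(\pi,\hat G)$, the $Z_i$ are i.i.d. from $Q_{F,\hat G}$.*
2. *With probability at least $1-\exp(-n^\gamma)$, the pair $(\pi,\hat G)$ approximates $G$, and $\pi$ is $\eta$-fine for $F$.*

**Proof.** Construct the reserve and $(\pi,\hat G)$ as in section 4.1. Turn the remaining observations into trials by lemma 4.2, and divide these into blocks of size $N$. Apply lemma 4.3 to the blocks in turn. The labels for the first block come from the reserve. Each later block receives the $N_1$ labels returned by its predecessor, together with $N_0-N_1=O(hN)$ labels from the reserve.

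Under the product law of lemma 4.3, the returned labels are i.i.d. from $g$ and independent of the output. By induction, the outputs of the first $i$ blocks and the labels returned by block $i$ have the corresponding product law, up to $i$ times a negligible distance.

The blocks use $O(N+nh)$ reserve draws in total, so the reserve suffices. They deliver $n(1-1/L-O(h))\ge m$ observations. Finally $L\sim n^{2\gamma}$, so a negligible quantity is smaller than $\exp(-n^\gamma)$ for large $n$. $\square$

A *decision problem* consists of a set $\mathcal F\subset\mathcal F_\delta$, a measurable space of actions $u$, and a loss $\ell(F,u)\in[0,1]$. All three may depend on $n$. Let
$$R_k^*(G)=\inf_\rho\sup_{F\in\mathcal F}E\,\ell\big(F,\rho(Z_1,\dots,Z_k)\big),\qquad Z_i\text{ i.i.d. }Q_{F,G},$$
where the infimum is over randomized rules. This is the minimax risk when $G$ is known and the censoring times are observed.

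Call the problem *selectable* if, for each $k$ and $\epsilon>0$, rules with maximal risk at most $R_k^*(G')+\epsilon$ can be chosen jointly measurable in the data and in the finitely supported distribution $G'$.

This condition holds if $\mathcal F$ is totally bounded in total variation and the action space is separable, with its Borel sets, for the pseudometric $\sup_F|\ell(F,u)-\ell(F,u')|$. Indeed, fix a countable dense set of actions and a countable algebra generating the Borel sets of the sample space. Consider the rules which are constant on the sets of a finite partition from this algebra, and which give rational probabilities to finitely many of these actions. They form a countable family. Approximating a given rule in $L^1$ under a finite net of $\mathcal F$ shows that the family has infimum $R_k^*(G')$ for every $G'$. Take its first $\epsilon$-minimax member. In particular, finite problems are selectable.

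**Theorem 5.2** (Adaptation). *Let $n\ge n_0(d,\delta)$, and let $n'$ be given by (6). For every selectable decision problem there is a rule $\rho_n$, based on $Y_1,\dots,Y_n$ and not depending on $G$, such that for all $G\in\mathcal G_\delta$*
$$R_n^*(G)\ \le\ \sup_{F\in\mathcal F}E_{F,G}\,\ell(F,\rho_n)\ \le\ R^*_{n'}(G)+2\exp(-n^{\gamma/5}).$$

**Dimensions one and two.** *Here $n'=\lfloor n-n^{1-\gamma/5}\rfloor$ for every $G\in\mathcal G_\delta$.*

**Higher dimensions.** *Here $n'/n\to1$ for every fixed $G$ having a copula which charges no closed antichain.*

**Proof.** The first inequality holds for every rule. For the second, apply to $Z_1,\dots,Z_m$ the selected rule for $\hat G$, with $\epsilon=\exp(-n^\gamma)$. If $(\pi,\hat G)$ approximates $G$, then lemma 4.4 gives
$$R_m^*(\hat G)\le R_{n'}^*(G)+\exp(-n^{\gamma/5}).$$
By theorem 5.1, the risk at each $F\in\mathcal F$ exceeds the right-hand side by at most $3\exp(-n^\gamma)$. $\square$

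For example, suppose that a fixed selectable bivariate problem has $R_n^*(G)\sim c(G)n^{-r(G)}$ with $c(G)>0$. Then $\rho_n$ attains both the rate and the constant, at every $G$. The next theorem shows that the uniform statement is special to $d\le2$.

**Theorem 5.3** (Failure in higher dimensions). *Let $d\ge3$, $0<\kappa<1$ and $0<\delta\le\kappa/40$. There are a constant $c_0>0$, finite decision problems with $0$–$1$ loss, and finite sets $\mathcal G_n\subset\mathcal G_\delta$ such that*
$$\max_{G\in\mathcal G_n}R^*_{\lfloor\kappa n\rfloor}(G)\to0,\qquad \liminf_{n\to\infty}\ \inf_\rho\ \max_{F\in\mathcal F,\ G\in\mathcal G_n}E_{F,G}\,\ell(F,\rho)\ge c_0 .$$
*The infimum is over all rules based on $(C_i,Y_i)$, $i\le n$, which do not depend on $G$.*

**Proof.** See section 6.3.

For smooth parameters the simulation loses nothing in any dimension. Let $\varphi$ be bounded and measurable, and write $F\varphi=\int\varphi\,dF$; for example $F\varphi=S(t)$. The score operator $(As)(Y)=E(s(T)\mid Y)$ satisfies $\|As\|^2\ge\delta\|s\|^2$ on $L^2(F)$, because $T$ is completely observed with conditional probability at least $\delta$. So $A^\top A$ is invertible. The efficient influence function, whether or not $G$ is known, is $\tilde I=A(A^\top A)^{-1}(\varphi-F\varphi)$, as in van der Laan (1996, section 3).

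**Corollary 5.1** (Efficiency). *For every $d$ there are estimators $\psi_n(Y_1,\dots,Y_n)$ of $F\varphi$ whose bias is $O(e^{-n^\gamma}\log n)$ uniformly over $\mathcal F_\delta\times\mathcal G_\delta$, and such that*
$$E\Big(\sqrt n(\psi_n-F\varphi)-n^{-1/2}\sum_{i=1}^n\tilde I(Y_i)\Big)^2\to0$$
*at every $(F,G)$ with $F\{\boldsymbol\infty\}>\delta$ and $G\in\mathcal G_\delta$.*

**Proof.** See section 6.4.

## 6 Technical proofs.

### 6.1 Proof of lemma 4.1.

**A coin with probability $S(c)$.** Fix $c\in[0,1]^d$. We pass through the stages $j=1,\dots,d$. An observation is *eligible* at stage $j$ if $T_i>c_i$ and $C_i\ge c_i$ for all $i<j$. This can be read from $Y$. Given eligibility, $T_j$ and $C_j$ are independent, and $T_j$ has survival function
$$S_j(s)=P(T_j>s\mid T_i>c_i,\ i<j)\ge\delta .$$

Start the stage with $s=0$. While $s<c_j$, read observations until an eligible one with $T_j\wedge C_j>s$ appears. If $T_j\le C_j\wedge c_j$, stop and declare tails. Otherwise replace $s$ by $s'=C_j\wedge c_j$, which is then observed. Declare heads if all stages are passed.

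Given $C_j$, a step is survived with probability $S_j(s')/S_j(s)$. So within a stage $I(\text{no tails})/S_j(s)$ is a bounded martingale starting at one. An observation with $T=\boldsymbol\infty$ and $C=\mathbf 1$ ends the stage, and has probability at least $\delta^2$. Hence the stage ends, and it is passed with probability $S_j(c_j)$. Heads thus has probability $\prod_jS_j(c_j)=S(c)$. Stopping after $L$ observations changes this negligibly.

**Inverting a coin.** Given a coin with probability $\theta\ge\delta$, let $M$ be the number of tosses needed for $L$ heads. Accept with probability $\min\{1,\delta M/(2L)\}$. This requires at most $\lceil2L/\delta\rceil$ tosses. We have $EM=L/\theta$, and $P(M>k)\le e^{-k\delta/8}$ for integers $k\ge2L/\delta$. So the acceptance probability differs negligibly from $\delta/(2\theta)$.

**Drawing from $G$.** Read an observation. It has all components censored, at $c$, with sub-law $S(c)G(dc)$. In that case accept $c$ with probability $\delta/(2S(c))$. Up to a negligible error, this attempt has sub-law $(\delta/2)G$. Return the first success in $L$ attempts. The cost is $O(L^3)$ observations.

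**Drawing from $F$.** The event $\{C\ge T\wedge\mathbf 1\}$ is observable, and on it $T$ is known. Given $T=t$ it has probability $H(t)=G(x\ge t\wedge\mathbf 1)\ge\delta$. One draw from $G$ provides a coin with probability $H(t)$. Proceed as for $G$, accepting a completely observed $t$ with probability $\delta/(2H(t))$. The cost is $O(L^5)$ observations. $\square$

### 6.2 Proof of lemma 4.5.

Write $q(v)=(q_j(v_j))_j$, with $q_j(v_j)=0$ for $v_j\le0$. If $\pi$ is $s$-fine for $G$, then $q(V-2s\mathbf 1)\le\lfloor q(V)\rfloor$, since otherwise a gap would have mass at least $2s$. For an upper set $D$ it follows that
$$G(D)-G_\pi(D)\le P(V\in\Gamma),\qquad\Gamma=\{v:q(v)\in D,\ q(v-2s\mathbf 1)\notin D\}.$$
The set $\Gamma$ contains no two points with $v'\ge v+2s\mathbf 1$.

Suppose that $s_k\to0$, while corresponding sets $\Gamma_k$ have probability at least $\epsilon>0$. Along a subsequence their closures converge in the Hausdorff metric to a compact set $\Gamma_\infty$. This set contains no two points with $v<v'$. Each of its neighbourhoods eventually contains $\Gamma_k$, so $P(V\in\Gamma_\infty)\ge\epsilon$. This contradicts the assumption.

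An antichain meets every line parallel to $\mathbf 1$ in at most one point. A closed antichain is therefore a null set for Lebesgue measure and for the uniform distribution on the diagonal. The first two examples have an absolutely continuous copula, and the third has the diagonal one. A copula of the censoring vector remains a copula after truncation at $\mathbf 1$. $\square$

### 6.3 Proof of theorem 5.3.

**The problem.** Take a field with $q$ elements, where $q$ is a power of two and $1000n\le q<2000n$. Split it into two halves $\mathcal Z$ and $\mathcal Z'$, with a bijection $z\mapsto z'$. Let $\chi$ map the field to $\{0,1\}$, taking both values equally often. Let $\Theta$ be the set of polynomials of degree less than $4n$. The values of a uniformly chosen $\theta\in\Theta$ at any $4n$ distinct points are independent and uniform.

Assign distinct *sites* $\xi(z,w)$ on the segment $\{(v,1-v):0<v<1\}$ to all pairs with $z\in\mathcal Z$ and $w$ in the field. For a site $\xi$ put $\xi^+=\xi+(\epsilon,\epsilon)$, with $\epsilon>0$ so small that $\xi^+\in(0,1)^2$ and $\xi^+$ exceeds no site other than $\xi$. Define
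$$\Xi_\theta=\{\xi(z,\theta(z)):z\in\mathcal Z\},\qquad \chi_\theta(\xi(z,w))=\chi(\theta(z')).$$
Two different sets $\Xi_\theta$ share fewer than $4n$ of their $q/2$ sites.

Under $G_\theta$, all components other than $C_2,C_3$ equal $1$. The pair $(C_2,C_3)$ equals $(1,1)$ with probability $\delta$, and is otherwise uniform on $\Xi_\theta$. Let $\mathcal G_n=\{G_\theta:\theta\in\Theta\}$.

The class $\mathcal F$ consists of the following distributions. With probability $\delta$, $T=\boldsymbol\infty$. Otherwise $T_1$ is uniform on a set $\mathcal X\subset\{i/n^9:1\le i\le n^9\}$ of $qn^2$ *names*, $(T_2,T_3)=f(T_1)$, and any further components are $\infty$. For some $\theta$, the function $f$ equals $(\infty,\infty)$ on half of the names, and equals $\xi^+$ on $n^2$ names for each $\xi\in\Xi_\theta$. Note that $F$ determines $\theta$.

Put $k=\lfloor\kappa n\rfloor$ and $r=\lfloor k/4\rfloor$. An action is a list of $r$ triples (name $x$, site $\xi$, bit), with distinct names. The loss is zero if

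* (a) every triple has $x\in\mathcal X$ and $f(x)>\xi$, and
* (b) at most $r/8$ triples have $\xi\in\Xi_\theta$ and a bit different from $\chi_\theta(\xi)$.

Otherwise the loss is one.

**Known $G=G_{\theta_0}$.** With probability at least $(1-\delta)^2/2>0.4$, an observation shows a name and has components $2$ and $3$ censored at a site $\xi$. Report the first $r$ such observations among the $k$, with the bits $\chi_{\theta_0}(\xi)$. With probability tending to one there are enough of them and their names are distinct. Then (a) holds.

If $\theta=\theta_0$, no bit is wrong. If $\theta\ne\theta_0$, only sites in $\Xi_\theta\cap\Xi_{\theta_0}$ count in (b). An observation has its censoring vector at such a site with probability at most $0.008<1/32$. So (b) holds with probability tending to one, uniformly in $F$ and $\theta_0$.

**Unknown $G$.** Draw $\theta$ uniformly, let $G=G_\theta$, and draw $F$ uniformly among the distributions belonging to $\theta$. We bound the Bayes risk from below.

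The chance that a name occurs twice in the sample tends to zero. So does the chance that a rule reports an unobserved element of $\mathcal X$. Up to $o(1)$, we may thus assume that only observed names are reported, that these are distinct and independent of everything else, and that the remaining variables are i.i.d. given $\theta$. With probability tending to one, at most $2\delta n\le r/4$ observations have $C=\mathbf 1$.

For each named observation with $C\ne\mathbf 1$, define a *safe* site in $\Xi_\theta$ as follows. If components $2$ and $3$ are both censored, it is $(C_2,C_3)$. Otherwise an uncensored component reveals that $(T_2,T_3)=\xi^+$ for some $\xi$, and this $\xi$ is safe. In both cases, given $\theta$ and the data, $(T_2,T_3)$ equals $\xi^+$ for the safe site $\xi$ with probability at least $1/(1+q/2)$. These events are conditionally independent.

Suppose that at least $r/4$ of these observations are reported with a site which is not safe. Then (a) holds with conditional probability at most $\exp(-r/(4+2q))$, which is bounded away from one.

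Otherwise at least $r/2$ safe sites are reported. The data depend on $\theta$ only through its values at no more than $2n$ points of $\mathcal Z$, chosen independently of $\theta$. Each safe site belongs to one of these points. The values of $\theta$ at the corresponding points of $\mathcal Z'$ are conditionally independent and uniform. So, given the data and the action, the bits $\chi_\theta(\xi)$ at distinct safe sites are independent and fair. The number of wrong bits among the safe reports is therefore symmetric about a value of at least $r/4$, and (b) fails with conditional probability at least $1/2$. $\square$

### 6.4 Proof of corollary 5.1.

Here constants may depend on $\varphi$. Let $\hat\delta=\hat G\{\mathbf 1\}$, and put $\psi_n=0$ if $\hat\delta<\delta/2$. Otherwise, let $\mathcal U$ be the set of functions of $y$ which depend only on its indicators and its cell, and which take values in $n^{-1}\mathbb Z\cap[-\log n,\log n]$. For $u\in\mathcal U$ and $y=\Phi(t,c)$ define
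$$D_u(c,y)=u(y)+\frac{I(c=\mathbf 1)}{\hat\delta}\Big(\varphi(t)-\int u(\Phi(t,x))\,\hat G(dx)\Big).$$
This is observable, is $O(\log n)$, and has mean $F\varphi$ under $Q_{F,\hat G}$.

Let $\hat u$ minimize the average of $D_u^2$ over the first $\lfloor n/\log n\rfloor$ of the $Z_i$. Let $\psi_n$ be the average of $D_{\hat u}$ over the others. Theorem 5.1 gives the bound on the bias. Since $\log|\mathcal U|=O(\sqrt n\log n)$, Hoeffding's inequality and a union bound show that the variance of $D_{\hat u}$ exceeds $\min_u\operatorname{Var}D_u$ by $o(1)$ in expectation.

**The variance.** Put $v^2=E\tilde I^2$ and $u^*=F\varphi+\tilde I$, so that $E(u^*(Y)\mid T)=\varphi(T)$. Given $\epsilon>0$, choose $u_0$ within $\epsilon$ of $u^*$ in $L^2(P_{F,G})$, depending only on the indicators and on the cell in some fixed grid $\pi_0$.

Suppose $(\pi,\hat G)$ is as in part 2 of theorem 5.1. Choose $u\in\mathcal U$ which, for each value of the indicators, is within $1/n$ of $u_0$ at some point of each cell of $\pi$. Couple $C\sim G$ and $C'\sim\hat G$, independently of $T$, with $P(C'\ne\lfloor C\rfloor)\le\eta$. Then
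$$|u(\Phi(T,C'))-u_0(\Phi(T,C))|\le1/n,$$
unless $C'\ne\lfloor C\rfloor$, or $E(T,C)\neq\emptyset$, or some $T_j$ or $C_j$ lies in a gap whose closure contains a point of $\pi_0$. For fixed $\pi_0$ these exceptions have probability $O(\eta)$.

Hence $u(\Phi(T,C'))$ is within $\epsilon+o(1)$ of $u^*(Y)$ in $L^2$. Conditioning on $T$ gives the same bound for the bracket in $D_u$. The standard deviation of $D_u$ is thus at most $v+(1+\sqrt{2/\delta})\epsilon+o(1)$. With $V_n=\sqrt n(\psi_n-F\varphi)$, we conclude that
$$\limsup_nEV_n^2\le v^2.\tag{7}$$

**Asymptotic linearity.** Let $s$ be bounded with $Fs=0$, and write $M_n(s)=n^{-1/2}\sum_i(As)(Y_i)$. For fixed small $\theta>0$ and large $n$, the distribution $(1+\theta s/\sqrt n)F$ belongs to $\mathcal F_\delta$. Its likelihood ratio is
$$\prod_i\big(1+\theta(As)(Y_i)/\sqrt n\big)=1+\theta M_n(s)+\zeta_n,\qquad E\zeta_n^2=O(\theta^4).$$
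The uniform bound on the bias and (7) now give
$$\theta\,F(s\varphi)=\theta\,E\big(V_nM_n(s)\big)+O(\theta^2)+o(1).$$
Letting $n\to\infty$ and then $\theta\to0$, we find $E(V_nM_n(s))\to F(s\varphi)$. By (7) this extends to all $s\in L^2(F)$ with mean zero.

For $s=(A^\top A)^{-1}(\varphi-F\varphi)$ we have $As=\tilde I$ and $F(s\varphi)=v^2$. Hence
$$\limsup_nE(V_n-M_n(s))^2\le v^2-2v^2+v^2=0 .$$
Taking the conditional expectation of $\psi_n$ given $Y_1,\dots,Y_n$ removes the randomization and preserves both conclusions. $\square$

## 7 Bibliographic remarks.

The closest earlier work is van der Laan (1996). The reduction to a grid, the rounding down of the censoring times, and their simulation from the conditional law of $C$ given $Y$ are his, and section 2.2 is a variant of that simulation. He proves efficiency of the repaired NPMLE when the censoring times are observed, are discrete, or can be simulated from a known $G$. The inconsistency of the ordinary NPMLE goes back to Tsai, Leurgans and Crowley (1986).

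Work with $G$ unknown has proceeded one problem at a time. Explicit estimators of $S$ are due to Dabrowska (1988) and Prentice and Cai (1992), among others. Quale, van der Laan and Robins (2006) obtain local efficiency. Ertefaie, Li and van der Laan (2026) prove weak convergence of a modified self-consistent estimator under regularity conditions on conditional hazards, and note that it need not be efficient in the present model. Efromovich (2022) develops sharp minimax estimation of the bivariate density. For univariate lifetimes with covariates, Sesia and Svetnik (2024) impute censoring times from a fitted model in order to construct prediction bounds. We know of no earlier result which removes the unknown $G$, at the cost of $o(n)$ observations, from all bivariate decision problems at once.

Comparing experiments by randomization follows Le Cam (1964), and the information in additional observations was studied by Le Cam (1974). Axelrod et al. (2022) treat a related simulation problem for complete data.

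Several ingredients are borrowed. The first coin in section 6.1 combines the pathwise decomposition of Campbell and Földes (1982) with a random form of Efron's (1967) redistribution to the right. The second is an approximate Bernoulli factory; for exact ones see Keane and O'Brien (1994) and Nacu and Peres (2005). Replaying stored outcomes from stacks is a familiar device, used for instance by Mandel et al. (2016). Section 6.3 takes from Robins and Ritov (1997) the idea of tying $F$ to a mechanism too complex to be learned, and uses the standard polynomial construction of variables with limited independence. The function $D_u$ in section 6.4 has the augmented inverse probability weighted form of Robins and Rotnitzky (1992).

We do not know the smallest possible order of $n-n'$ in theorem 5.2, or whether the lower bound on $F\{\boldsymbol\infty\}$ in (1) can be dropped.
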